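# Laplacian Constrained Precision Matrix Estimation from Few Samples: Exact Risk and Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of a graph Laplacian on $p$ nodes exists from one sample, and is consistent in the symmetrized Stein loss when $n\gg\log p$. We study the range in between. Let $\rho=\sqrt{1-p^{-2/n}}$. When $n\to\infty$ with $n=O(\log p)$, we prove that the worst case risk of this estimator is asymptotic to $\rho/(2(1-\rho))$. Multiplying it by $\sqrt{1-\rho}$ lowers the risk to at most $(1+o(1))((1-\rho)^{-1/2}-1)$. No estimator does better when $1/\rho$ tends to an integer, and none ever gains more than 27% asymptotically. In particular, for $1\ll n\ll\log p$ the minimax risk is asymptotic to $\sqrt2\,p^{1/n}$, while maximum likelihood pays $p^{2/n}$. The proofs use a decomposition of effective resistance embeddings and two families of extremal graphs.

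## 1 Introduction

Many methods in signal processing and machine learning need a graph that must first be learned from data. A common model takes the signals $x_1,\dots,x_n\in\mathbb R^p$ to be i.i.d. $\mathcal N(0,(L^\star)^\dagger)$. Here $L^\star$ belongs to the set $\mathcal L_p$ of combinatorial graph Laplacians (CGL) of connected weighted graphs. With $S=n^{-1}\sum_kx_kx_k^\top$, the CGL estimator (CGLE) of Egilmez et al. (2017) is
$$\widehat L=\arg\min_{L\in\mathcal L_p}\ -\log{\det}^\dagger(L)+\operatorname{tr}(LS).$$

Pavez (2022) characterized when $\widehat L$ exists; for Gaussian data $n=1$ suffices. He also proved that its symmetrized Stein loss $L^{ss}$ is $O(\sqrt{\log(p)/n})$ with high probability, for every graph, provided $n\ge c'\log p$. He left lower bounds open. We ask whether the sample size requirement can be relaxed, and how accurate any estimator can be without it. Define
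$$\mathcal R_{\rm CGL}=\sup_{L^\star\in\mathcal L_p}\mathbb E\,L^{ss}(\widehat L,L^\star),\qquad \mathcal R_{\min}=\inf_{\widetilde L}\sup_{L^\star\in\mathcal L_p}\mathbb E\,L^{ss}(\widetilde L,L^\star).$$
The infimum covers all estimators that are positive semidefinite with kernel $\operatorname{span}(\mathbf 1)$. Throughout,
$$\rho=\sqrt{1-p^{-2/n}},\qquad \Psi=(1-\rho)^{-1/2}-1 .$$

We prove the following.

- If $n\to\infty$ and $n=O(\log p)$, then $\mathcal R_{\rm CGL}\sim\rho/(2(1-\rho))$. For $n\asymp\log p$, trees of depth two attain the worst case (Theorem 1).
- In the same range $\sqrt{1-\rho}\,\widehat L$ has risk at most $(1+o(1))\Psi$. This is asymptotically minimax when $1/\rho$ tends to an integer, which includes all of $1\ll n\ll\log p$ (Theorem 2).
- For all $n\ge3$ and $p\ge2$, we have $1+\mathcal R_{\rm CGL}\asymp p^{2/n}$ and $1+\mathcal R_{\min}\asymp p^{1/n}$ (Theorem 3).

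Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 treat the CGLE and the minimax risk, and Section 6 concludes.

*Table 1: Worst case risks as $p\to\infty$.*

| Sample size | CGLE | Best estimator |
|---|---|---|
| $n\le2$ | $\infty$ | $\infty$ |
| fixed $n\ge3$ | $\asymp p^{2/n}$ | $\asymp p^{1/n}$ |
| $1\ll n\ll\log p$ | $\sim p^{2/n}$ | $\sim\sqrt2\,p^{1/n}$ |
| $\rho\to1/m$, integer $m\ge2$ | $\to 1/(2m-2)$ | $\to\sqrt{m/(m-1)}-1$ |
| any $n\asymp\log p$ | $\sim\rho/(2(1-\rho))$ | between $0.73\,\Psi$ and $(1+o(1))\Psi$ |

## 2 Related work

**Existence and consistency.** Slawski and Hein (2015) showed that sign constraints make the Gaussian likelihood attain its maximum from two samples. Ying et al. (2021) and Pavez (2022) treat Laplacians.

The closest lower bound is due to Soloff et al. (2020). They obtain the order $\sqrt{\log(p)/n}$ in the same loss for M-matrices, when $c_1n^{b}\le p\le\exp(c_2n)$ with $b>1$. They also show that maximum likelihood does not adapt to a diagonal truth. Their constants are unspecified, and their range excludes $n\ll\log p$. We know of no earlier determination of either risk in that range, or of their limits when $n\asymp\log p$.

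**Spurious and planted correlations.** The number $\rho$ is asymptotically the largest sample correlation between one variable and $p$ independent ones (Zhang, 2017; see also Cai and Jiang, 2012). It is also the threshold for recovering most of a planted matching from Gaussian features (Dai et al., 2019). Gaudio et al. (2025) study planted regular graphs under another observation model. Our minimax construction hides a nearly regular graph below this threshold.

**Random projections.** The data form a Gaussian projection of the resistance embedding of Spielman and Srivastava (2011). The usual union bound over pairs loses a constant factor here. Proposition 1 recovers it by using the geometry of resistances.

## 3 Preliminaries

Put $N=p-1$. For a pair $e=\{i,j\}$, let $g_e$ have entries $1,-1$ at $i,j$ and zeros elsewhere. A CGL is $L=\sum_ew_eg_eg_e^\top$ with $w_e\ge0$, and its effective resistances are $r_e=g_e^\top L^\dagger g_e$. Hats mark estimates and stars mark population quantities. We write $|\cdot|$ for the Euclidean norm, and $C,c$ for positive constants that may change between lines. The loss is
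$$L^{ss}(L_1,L_2)=\frac{\operatorname{tr}(L_1L_2^\dagger)+\operatorname{tr}(L_2L_1^\dagger)}{2N}-1 .$$

Let $h_e=g_e^\top Sg_e$, so that $h_e/r_e^\star\sim\chi_n^2/n$. The KKT conditions of the CGLE (Pavez, 2022, Section 4.1) are
$$\hat r_e\le h_e\ \text{ for all pairs, with equality if }\hat w_e>0.\tag{1}$$
Hence $\ell_e=\hat w_eh_e=\hat w_e\hat r_e$ satisfies $\sum_e\ell_e=N$. With $\xi_e=r_e^\star/h_e$, define
$$\alpha=\frac1N\sum_e\ell_e\xi_e,\qquad\beta=\frac1N\sum_ew_e^\star\hat r_e .$$
For $s>0$, using (1) for the inequality,
$$L^{ss}(s\widehat L,L^\star)=\tfrac12(s\alpha+\beta/s)-1,\qquad \mathbb E\beta\le1.\tag{2}$$
Write $s\alpha+\beta/s=s(\alpha+\beta)+(1/s-s)\beta$ and take $s=(1+2\mathcal R_{\rm CGL})^{-1/2}$. This gives
$$(1+\mathcal R_{\min})^2\le1+2\mathcal R_{\rm CGL}\le\sup_{L^\star}\mathbb E\alpha.\tag{3}$$

**Grounding.** Deleting row and column $p$ of $L$ gives a positive definite matrix $\Theta$, and $\operatorname{tr}(L_1L_2^\dagger)=\operatorname{tr}(\Theta_1\Theta_2^{-1})$. The same holds for any estimator allowed above. The grounded data $(x_k(i)-x_k(p))_{i<p}$ have precision matrix $\Theta^\star$. Every symmetric matrix with nonpositive off-diagonal entries and positive row sums arises in this way from $\mathcal L_p$.

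**Tail bounds.** We use the Chernoff bounds
$$\mathbb P(\chi_n^2/n\le x)\le(x\mathrm e^{1-x})^{n/2}\ \ (x\le1),\qquad\mathbb P(\chi_n^2/n\ge x)\le(x\mathrm e^{1-x})^{n/2}\ \ (x\ge1).\tag{4}$$
In particular $\mathbb P(\xi_e>x)\le(\mathrm e/x)^{n/2}$. Integrating from $\xi_0=3p^{2/n}$ gives, for $n\ge3$,
$$\sum_e\mathbb E(\xi_e-\xi_0)_+\le N\xi_0\,\frac{(\mathrm e/3)^{n/2}}{n-2}.\tag{5}$$

## 4 Risk of the CGLE

**Theorem 1.** *If $n\to\infty$ and $n=O(\log p)$, then*
$$\mathcal R_{\rm CGL}=(1+o(1))\frac{\rho}{2(1-\rho)}.$$
*If $n\asymp\log p$, the same holds with $L^\star$ restricted to weighted trees of depth two.*

For comparison, when $p/n\to\gamma<1$, the inverse of a full rank sample covariance has limiting risk $\gamma/(2(1-\gamma))$. Laplacian constraints thus replace the aspect ratio $p/n$ by $\rho$. The theorem also shows that the fast rate for trees in Pavez (2022, Theorem 4) depends on knowing the tree.

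### 4.1 Proof of Theorem 1

Passing to subsequences, assume $\rho\to\rho_0\in(0,1]$. The main step bounds how much the data can contract resistances, once a few nodes are discarded.

**Proposition 1.** *Fix $\eta\in(0,1)$. There is $c>0$ such that, for all large $n$ and every $L^\star$, some random node set $B$ satisfies $\mathbb E|B|\le p\,\mathrm e^{-cn}$ and*
$$h_{ij}\ge(1-\eta)(1-\rho)\,r^\star_{ij}\qquad\text{for all }i,j\notin B.$$

The next lemma prevents the CGLE from concentrating on $B$. Its proof uses the polynomial method for spherical codes (Delsarte et al., 1977).

**Lemma 1.** *Every node $i$ satisfies $\sum_j\ell_{ij}\le4n^2$.*

*Proof.* Let $X=[x_1,\dots,x_n]$. For $j$ with $\hat w_{ij}>0$, put $a_j=\widehat L^{\dagger/2}g_{ij}$ and $d_j=n^{-1/2}X^\top g_{ij}\in\mathbb R^n$. By (1), $|a_j|=|d_j|$ and $|a_j-a_k|\le|d_j-d_k|$. So the cosine $s_{jk}$ between $d_j,d_k$ is at most the cosine $t_{jk}$ between $a_j,a_k$. Therefore $s_{jk}+s_{jk}^2\le2|t_{jk}|$.

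Let $\ell=\sum_j\ell_{ij}$, and sum over $j,k$ with weights $\ell_{ij}\ell_{ik}$.

- The sum of the $s_{jk}$ is a squared norm, so it is nonnegative.
- The sum of the $s_{jk}^2$ is the squared Frobenius norm of an $n\times n$ matrix of trace $\ell$, so it is at least $\ell^2/n$.
- The sum of the $t_{jk}^2$ is $\|\sum_j\hat w_{ij}a_ja_j^\top\|_F^2\le\ell$, because this matrix has trace $\ell$ and lies between $0$ and $I$.

Cauchy–Schwarz now gives $\ell^2/n\le2\ell^{3/2}$. ∎

**Part 1: upper bound.** Note that $\xi_0\le3/(1-\rho)$. By Lemma 1 and (5), any random set $B$ with $\mathbb E|B|\le p\,\mathrm e^{-cn}$ satisfies
$$\mathbb E\sum_{e\cap B\ne\emptyset}\ell_e\xi_e\le4n^2\xi_0\,\mathbb E|B|+\sum_e\mathbb E(\xi_e-\xi_0)_+=o\Big(\frac N{1-\rho}\Big).\tag{6}$$
Proposition 1 bounds $\xi_e$ on all other pairs. Since $\eta$ is arbitrary,
$$\sup_{L^\star}\mathbb E\alpha\le\frac{1+o(1)}{1-\rho}.\tag{7}$$
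The upper bound follows from (3).

**Part 2: lower bound.** If $\rho_0=1$, use (3) and the lower bound in Theorem 2, whose proof does not use this section. Assume now that $\rho_0<1$, and fix an integer $M$.

Build a tree rooted at node $p$. Attach $\lfloor N/(M+1)\rfloor$ hubs to the root by edges of resistance $\rho$. Attach $M$ leaves to each hub by edges of resistance $2(1-\rho)$. Leftover nodes become hubs without leaves.

The grounded covariance $\Sigma=(\Theta^\star)^{-1}$ has one block per hub. Its diagonal entries are $\rho$ at hubs and $2-\rho$ at leaves. Put $\phi_i=(1-\rho)\Sigma_{ii}$, $\phi_p=0$ and $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_N)$. Then:

- $\phi_i+\phi_j\le r_{ij}^\star$ for all pairs, with equality on hub–leaf edges;
- $\phi_i+\phi_j=(1-\rho)r_{ij}^\star$ for nodes in different blocks.

We show that almost all eigenvalues of $Q=\Phi^{1/2}\widehat\Theta\Phi^{1/2}$ are close to $1$. Fix a small $\eta>0$.

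*A bound on $Q$.* Take $B$ from Proposition 1. Add the root, and the endpoints of pairs within a block for which $h_e<(1-\eta)r_e^\star$. By (4), we still have $\mathbb E|B|\le p\,\mathrm e^{-cn}$. Outside $B$, $\phi_i+\phi_j\le h_{ij}/(1-\eta)$. Let $P_1$ project onto the coordinates outside $B$. Since $\operatorname{tr}(P_1Q)\le\sum_{i<j}\hat w_{ij}(\phi_i+\phi_j)$, (6) gives
$$\mathbb E\operatorname{tr}(P_1Q)\le N/(1-\eta)+o(N).$$

*A bound on $Q^{-1}$.* Split the nonroot nodes into $M+1$ layers: the hubs, the first leaves, the second leaves, and so on. Within a layer the grounded data vectors are i.i.d. $\mathcal N(0,vI_n)$, where $v=\Sigma_{ii}$. Join two nodes of a layer if their data vectors have cosine at least $\rho-\eta$.

The cosine has density $c_n(1-s^2)^{(n-3)/2}$ with $c_n\ge1/2$. So a pair is joined with probability at least $\frac\eta4(1-(\rho-\eta/2)^2)^{n/2}$. Each layer has size of order $p=(1-\rho^2)^{-n/2}$. Its degrees are therefore binomial with a mean $\bar d\to\infty$.

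Let $T$ be the direct sum of the Laplacians of these graphs, each divided by its $\bar d$. Each row contributes at most $2/\bar d$ to $\mathbb E\|T-I\|_F^2$, so this expectation is $o(N)$. Lengths and directions of Gaussian vectors are independent, so a joined pair has conditional mean $h_e$ at most $2v(1-\rho+\eta+o(1))$. By (1),
$$\mathbb E\operatorname{tr}(TQ^{-1})=\mathbb E\sum_{e\text{ joined}}\frac{\hat r_e}{\bar d\,(1-\rho)v}\le(1+C\eta+o(1))N .$$
Let $P_2$ be the spectral projection of $T$ onto $[1-\eta,\infty)$. Then $(1-\eta)P_2\preceq T$, and $P_2$ has expected corank $o(N)$.

*Combining the bounds.* The projection $P$ onto the intersection of the ranges of $P_1$ and $P_2$ has expected corank $o(N)$. Hence
$$\mathbb E\operatorname{tr}\big(P(Q+Q^{-1}-2I)\big)\le C\eta N+o(N).$$
For $\delta\in(0,1)$, let $P'$ be the spectral projection of $Q$ outside $[1-\delta,1+\delta]$. We have $Q+Q^{-1}-2I\succeq\delta^2P'/2$ and $\operatorname{tr}P'\le\operatorname{tr}(PP')+\operatorname{corank}P$. As $\eta$ is arbitrary, $\mathbb E\operatorname{tr}P'=o(N)$.

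The matrices $\Sigma^{\pm1}$ and $\Phi^{\pm1}$ have bounded norms. Consequently
$$N\,\mathbb E\alpha\ge(1-\delta)\operatorname{tr}(\Phi^{-1}\Sigma)-o(N),\qquad N\,\mathbb E\beta\ge\frac{\operatorname{tr}(\Phi\Theta^\star)}{1+\delta}-o(N).$$
The first trace equals $N/(1-\rho)$. The second equals $\sum_{i<j} w^\star_{ij}(\phi_i+\phi_j)$, which is at least the number of leaves. Insert these in (2), then let $\delta\to0$ and $M\to\infty$. ∎

### 4.2 Proof of Proposition 1

Consider the unit vectors $b_e=(L^\star)^{\dagger/2}g_e/\sqrt{r_e^\star}$. On $\mathbf 1^\perp$, the matrix $Z=(L^\star)^{1/2}S(L^\star)^{1/2}$ is the sample covariance of $n$ standard Gaussian vectors, and $h_e/r_e^\star=b_e^\top Zb_e$.

In a star, the vector $b_e$ of two leaves is a sum of orthogonal pieces, one for each endpoint. The next lemma, proved in Appendix A, gives a substitute for every graph.

**Lemma 2.** *Let $\epsilon\in(0,1)$ and $\nu\in\{1,\dots,p\}$. Each node $i$ has a family $\mathcal F_i$ of at most $C_\epsilon\log(2p/\nu)$ subspaces of $\mathbf 1^\perp$, each of dimension at most $C_\epsilon$, with the following property. For all but $(\nu-1)p$ pairs $e=\{i,j\}$,*
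$$b_e=a+a',\qquad\langle a,a'\rangle\ge-\epsilon,$$
*where each of $a,a'$ is within $5\epsilon$ of a member of $\mathcal F_i\cup\mathcal F_j$. The constant $C_\epsilon$ depends only on $\epsilon$.*

Take $\nu=\lceil p\,\mathrm e^{-n}\rceil$, and take $\epsilon$ small in terms of $\eta$ and $\rho_0$. Put $t=(1-\eta)(1-\rho)$ and $q(v)=v^\top(Z-I)v$. Call a pair *short* if $b_e^\top Zb_e<t$. Call node $i$ *typical* if $|q(v)|\le\epsilon|v|^2$ on every member of $\mathcal F_i$.

By (4) and a net argument, a node is atypical with probability at most $C_\epsilon(n+1)\mathrm e^{-c_\epsilon n}$. At most $p^2\mathrm e^{-n}$ pairs are exceptional in Lemma 2. Each is short with probability at most $(\mathrm et)^{n/2}\le\mathrm e^{n/2}/p$.

Now take a nonexceptional pair, with $b=b_e=a+a'$. Let $\tilde a,\tilde a'$ be the projections of $a,a'$ onto the subspaces given by the lemma. Let $Y$ be the orthogonal complement of $b$ in $\operatorname{span}(b,a,\tilde a,\tilde a')$. It is deterministic and has dimension at most three. Put $\zeta=\max\{q(y):y\in Y,\ |y|\le1\}$. We claim that if the pair is short and its endpoints are typical, then
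$$\zeta\ge1-t-C\sqrt\epsilon.\tag{8}$$

We may assume $\zeta\le1$. The compression of $Z$ to $Y\oplus\mathbb Rb$ then has norm at most $3$, so $|q(a)|,|q(a')|\le C\epsilon$. Write $a=sb+y$ and $a'=(1-s)b-y$ with $y\in Y$, and put $\sigma=s(1-s)$. The lemma gives $|y|^2\le\sigma+\epsilon$.

If $\sigma<\sqrt\epsilon$, then one of $a,a'$ has norm at most $C\epsilon^{1/4}$. This forces $|q(b)|\le C\epsilon^{1/4}$, contradicting $q(b)<-\eta$. So $\sigma\ge\sqrt\epsilon$, and (8) follows from
$$-C\epsilon\le(1-s)q(a)+sq(a')=\sigma q(b)+q(y)\le-\sigma(1-t)+\zeta(\sigma+\epsilon).$$

By (8), some unit vector $y$ in a fixed net of $Y$, of size $C_\epsilon$, has $y^\top Zy\ge2-t-\delta>1$, where $\delta=C\sqrt\epsilon$. Since $y\perp b$, the variables $y^\top Zy$ and $b^\top Zb$ are independent. By (4), the pair is short with typical endpoints with probability at most
$$C_\epsilon\big(\mathrm e^\delta\,t(2-t)\big)^{n/2}\le C_\epsilon\,p^{-1}\mathrm e^{-(\eta\rho-\delta)n/2}.$$
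Here we used $t(2-t)\le(1-\rho^2)(1-\eta\rho)$.

Choose $\epsilon$ so that $\delta<\eta\rho_0/2$. Let $B$ contain the atypical nodes, and the endpoints of every short pair of typical nodes. The three probability bounds above give $\mathbb E|B|\le p\,\mathrm e^{-cn}$. ∎

## 5 Minimax risk

**Theorem 2.** *Let $n\to\infty$ with $n=O(\log p)$. Then*
$$(\sqrt3-1-o(1))\,\Psi\le\mathcal R_{\min}\le\sup_{L^\star}\mathbb E\,L^{ss}\big(\sqrt{1-\rho}\,\widehat L,L^\star\big)\le(1+o(1))\,\Psi .$$
*If $1/\rho$ converges to a positive integer, then $\mathcal R_{\min}=(1+o(1))\Psi$.*

Hence no estimator has vanishing worst case risk when $n=O(\log p)$. If $n/\log p$ tends to a large constant, $\Psi$ is approximately $\sqrt{\log(p)/(2n)}$. So no estimator improves the square root dependence on $\log(p)/n$ in Pavez (2022, Theorem 3), in expected loss.

Up to constants, no limit is needed.

**Theorem 3.** *There is a universal $c>0$ such that, for all $n\ge3$ and $p\ge2$,*
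$$c\,p^{2/n}\le(1+\mathcal R_{\min})^2\le1+2\mathcal R_{\rm CGL}\le6\,p^{2/n}.$$
*For $n\le2$, both risks are infinite.*

### 5.1 Proof of Theorem 2

The upper bound follows from (2) and (7). The lower bounds come from the next result.

**Proposition 2.** *For an integer $K\ge2$ and $0<\theta<1/(K-1)$, put $d=1+K\theta^2/(1-\theta^2)$.*

*(a) If $K,\theta$ are fixed, $n\to\infty$ and $\rho\to\rho_0\in(\theta,1)$, then $1+\mathcal R_{\min}\ge\sqrt d-o(1)$.*

*(b) Let $K=2$ and $1-\theta^2=\gamma p^{-2/n}$ with $\gamma>1$. For every $\epsilon>0$, we have $1+\mathcal R_{\min}\ge(1-\epsilon)\sqrt d$ whenever $p$ and $n\min(\log\gamma,\log^2\gamma)$ exceed a constant $C_\epsilon$.*

Pass to a subsequence with $\rho\to\rho_0$. If $\rho_0=1$, part (b) has $d\sim1/(\gamma(1-\rho))$, and we let $\gamma\downarrow1$.

Otherwise $1/(m+1)\le\rho_0<1/m$ for an integer $m\ge1$. Use part (a), either with $K=m+2$ and $\theta\uparrow1/(m+1)$, or with $K=m+1$ and $\theta\uparrow\rho_0$. The better choice has $d-1\to\kappa\rho_0/(1-\rho_0)$, where
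$$\kappa=\max\Big\{\frac{1-\rho_0}{m\rho_0},\ \frac{(m+1)\rho_0}{1+\rho_0}\Big\}\ge\frac{\sqrt{m^2+m+1}-1}{m}\ge\sqrt3-1 .$$
The middle expression is the value at which the decreasing and increasing terms cross. Also $\kappa\le1$, with equality at $\rho_0=1/(m+1)$. Concavity of the square root gives $\mathcal R_{\min}\ge(\kappa-o(1))\Psi$. This proves Theorem 2.

*Proof of Proposition 2.* Fix a large integer $\omega$. We use a family $\mathcal G$ of graphs on $\{1,\dots,N\}$, identified with their adjacency matrices.

- In case (a), $\mathcal G$ consists of the graphs with degrees at most $K$ and no cycle of length at most $\omega$.
- In case (b), $\mathcal G$ consists of the disjoint unions of paths with at most $\omega$ nodes each.

Constants below may depend on $K$.

**The prior.** For $A\in\mathcal G$ with degree matrix $D$, set
$$\Theta_A=\frac{I-\theta A+\theta^2(D-I)}{1-\theta^2}.$$
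This is a rescaled Bethe Hessian (Saade et al., 2014). Its row sums are $1-\theta D_{ii}/(1+\theta)>0$, so it is a grounded CGL.

Let $A_l$ count nonbacktracking walks of length $l$. We have $A_0=I$, $A_1=A$, $A_2=A^2-D$, and $A_{l+1}=A_lA-A_{l-1}(D-I)$ for $l\ge2$. These classical recursions give
$$\Sigma_A:=\Theta_A^{-1}=\sum_{l\ge0}\theta^lA_l .$$
For $l\ge1$ the row sums of $A_l$ are at most $K(K-1)^{l-1}$. So the terms with $l\ge\omega$ have total norm at most some $\tau$, where $\tau\to0$ as $\omega\to\infty$ in case (a), and $\tau=0$ in case (b).

Draw $A\in\mathcal G$ with probability proportional to $z^{\#\text{edges}}$, where $z=\omega/p$. Then draw the data $X$ with grounded precision $\Theta_A$. Bars will denote posterior means.

Call $e\notin A$ *addable* if $A+e\in\mathcal G$. Let $\Lambda_e(A,X)$ be the likelihood ratio of $A+e$ to $A$. Since $\mathcal G$ is closed under edge deletion, reindexing gives the Georgii–Nguyen–Zessin identity: for $F\ge0$,
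$$\mathbb E\sum_{e\in A}F(e,A-e,X)=\mathbb E\sum_{e\text{ addable}}z\Lambda_e(A,X)\,F(e,A,X).\tag{9}$$

**Most nodes have degree $K$.** With $F=1$, (9) bounds the expected number of addable pairs by $KNp/(2\omega)$. Let $U$ count the nodes of degree below $K$.

In case (a), two such nodes at distance at least $\omega$ form an addable pair, so there are at least $U(U-K^\omega)/2$ addable pairs. In case (b), at most $2N/\omega$ paths have more than $\omega/2$ nodes, and any two other paths can be joined. In both cases,
$$\mathbb EU\le CN\omega^{-1/2}+C_\omega.\tag{10}$$

**Single edges are hidden.** Let $e$ be addable. The $2\times2$ block of $\Sigma_A$ on $e$ is within $\tau$ of $I_2$. Adding $e$ changes $\Theta_A$ only on this block, by
$$\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}^{-1}-I_2 .$$
If the covariance block equals $I_2$, then $\Lambda_e$ compares correlation $\theta$ with independence. Under $A+e$, its logarithm then has mean $-\frac12\log(1-\theta^2)$ and variance $\theta^2$ per sample. Both moments are continuous in the block.

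Recall that $\log p=-\frac n2\log(1-\rho^2)$. It follows that, under $A+e$, $\log(z\Lambda_e)$ has mean at most $\log\omega-cn$ and variance at most $2n$. In case (a) this holds with a fixed $c>0$ once $\omega$ and $p$ are large. In case (b) it holds with $c=\frac12\log\gamma$. By Chebyshev's inequality,
$$\mathbb P_{A+e}(z\Lambda_e>\eta)\le\eta,\qquad\text{where }\eta=\max\{\omega\mathrm e^{-cn/2},\ 8/(c^2n)\}.\tag{11}$$

**Short paths are hidden.** For $1\le l<\omega$, every nonbacktracking walk of length $l$ is a path. Separating its first edge gives
$$\mathbb E\|\bar A_l\|_F^2=\mathbb E\langle A_l,\bar A_l\rangle\le\mathbb E\sum_{e\in A}F(e,A-e,X),$$
where $F(\{i,j\},A,X)=(\bar A_lA_{l-1})_{ij}+(\bar A_lA_{l-1})_{ji}$. Note that $\bar A_l$ depends only on $X$.

We have $F\le C_\omega$ and $\sum_eF(e,A,X)\le C_\omega N$. Apply (9) to the terms with $z\Lambda_e\le\eta$, and (11) to the others. The result is $\mathbb E\|\bar A_l\|_F^2\le C_\omega\eta N$. Since
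$$I-\frac{\Theta_A}d=\frac{\theta^2(KI-D)+\theta A}{1+(K-1)\theta^2},$$
we obtain
$$\mathbb E\|\bar\Sigma-I\|_F^2\le(C_\omega\eta+2\tau^2)N,\qquad\mathbb E\|\bar\Theta/d-I\|_F^2\le K^2\,\mathbb EU+C_\omega\eta N .$$
Moreover, $\operatorname{tr}\bar\Sigma\ge N$ and $\mathbb E\operatorname{tr}\bar\Theta/d\ge N-K\,\mathbb EU$.

**The Bayes risk.** For any positive definite estimate $\widetilde\Theta$, the posterior mean of $N(1+L^{ss})$ is
$$\tfrac12\|\widetilde\Theta^{1/2}\bar\Sigma^{1/2}\|_F^2+\tfrac12\|\widetilde\Theta^{-1/2}\bar\Theta^{1/2}\|_F^2\ge\operatorname{tr}(\bar\Sigma^{1/2}\bar\Theta^{1/2}).$$
For $V,W\succeq0$, expand $\|V^{1/2}-W^{1/2}\|_F^2$ and use $|\sqrt x-1|\le|x-1|$ to get
$$\operatorname{tr}(V^{1/2}W^{1/2})\ge\tfrac12\operatorname{tr}(V+W)-\|V-I\|_F^2-\|W-I\|_F^2 .$$
Take $V=\bar\Sigma$ and $W=\bar\Theta/d$. Together with (10), this yields
$$1+\mathcal R_{\min}\ge\sqrt d\,\big(1-C\omega^{-1/2}-2\tau^2-C_\omega(\eta+1/N)\big).$$
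Choose $\omega$ large first. Either hypothesis then makes $\eta+1/N$ as small as needed. ∎

**Remark.** The construction needs $\theta<\rho$ to hide the edges, and $(K-1)\theta<1$ to be a Laplacian. Both conditions can be made tight together exactly when $1/\rho$ is an integer.

### 5.2 Proof of Theorem 3

By (5), $\mathbb E\alpha\le2\xi_0=6p^{2/n}$. So (3) gives the last two inequalities.

For the first, apply Proposition 2(b) with $\epsilon=1/2$ and a large universal $\gamma$, noting that $d\ge p^{2/n}/\gamma$. This covers all large $p$ with $p^{2/n}>\gamma$. In the remaining cases $p^{2/n}$ is bounded, and $\mathcal R_{\min}\ge0$ suffices.

For $n\le2$, take $\Theta^\star=\operatorname{diag}(w,1,\dots,1)$ with a Gamma prior of shape $s$ on $w$. The posterior is Gamma with shape $s'=s+n/2$. Every estimate satisfies
$$2N(1+L^{ss})\ge\widetilde\Theta_{11}/w+w/\widetilde\Theta_{11}.$$
For $s'>1$, the posterior mean of the right side is at least $2\sqrt{s'/(s'-1)}$. Let $s'\downarrow1$. ∎

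## 6 Conclusion

We found the asymptotic worst case risk of the CGLE for all growing $n=O(\log p)$. In this range no estimator has vanishing risk, and the CGLE is not minimax. A scalar multiple of it is asymptotically minimax when $1/\rho$ tends to an integer, and reduces the risk quadratically when $n\ll\log p$.

For other limits of $1/\rho$, we determine the minimax risk only within the factor $\sqrt3-1$. Its exact value there remains open, as do the exact constants for fixed $n$.

## References

- Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.*
- Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS.*
- Delsarte, P., Goethals, J.-M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata.*
- Egilmez, H. E., Pavez, E. and Ortega, A. (2017). Graph learning from data under Laplacian and structural constraints. *IEEE J. Sel. Top. Signal Process.*
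- Gaudio, J., Sandon, C., Xu, J. and Yang, D. (2025). Phase transitions in planted $k$-factor recovery. arXiv:2503.08984.
- Pavez, E. (2022). Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *AISTATS.* arXiv:2111.00590.
- Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS.*
- Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.*
- Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
- Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Ying, J., Cardoso, J. V. de M. and Palomar, D. P. (2021). Minimax estimation of Laplacian constrained precision matrices. *AISTATS.*
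- Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. *IEEE Trans. Inform. Theory.*

## Appendix A: Proof of Lemma 2

We drop the stars. For $\lambda>0$, let $G_\lambda=(L+\lambda I)^{-1}$ and $R_\lambda=\lambda G_\lambda$. The matrix $R_\lambda$ is stochastic. In the semidefinite order, it increases with $\lambda$ and lies between $\mathbf 1\mathbf 1^\top/p$ and $I$. The maximum principle gives $0\le G_\lambda(i,k)\le G_\lambda(k,k)$, so
$$G_\lambda(i,i)-G_\lambda(i,k)\le g_{ik}^\top G_\lambda g_{ik}\le r_{ik}.\tag{12}$$

Let $u_i$ be the $i$th column of $L^{\dagger/2}$, and put $z_i^\lambda=(I-R_\lambda)u_i$. This is the $i$th column of $L^{1/2}G_\lambda$. Since $G_\lambda LG_\lambda=G_\lambda-\lambda G_\lambda^2$, we have $\langle z_i^\lambda,z_j^\lambda\rangle\le G_\lambda(i,j)$.

**Step 1: a capacity estimate.** Fix $i$, $\lambda$ and $\delta>0$. Let
$$J=\{k:G_\lambda(i,k)\ge\delta r_{ik}\},$$
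and let $P$ project onto $\operatorname{span}\{u_k-u_i:k\in J\}$. We claim that, for unit vectors $v$ in this span,
$$v^\top(I-R_\lambda)v\ge\frac\delta{1+\delta},\qquad\text{and that}\qquad\operatorname{tr}(PR_\lambda P)\le\frac1\delta.\tag{13}$$

Let $\psi$ equal $1$ on $J$ and satisfy $(L+\lambda I)\psi=0$ off $J$. Then $0\le\psi\le1$, and $\mu=(L+\lambda I)\psi$ is nonnegative and supported on $J$. Also $\sum_k\mu_kG_\lambda(i,k)=\psi_i=1$. Therefore
$$H=\sum_k\mu_k(u_k-u_i)(u_k-u_i)^\top$$
has trace $\sum_k\mu_kr_{ik}\le1/\delta$.

Write $v=L^{\dagger/2}y$, with $y\perp\mathbf 1$ supported on $J$. Put $f_k=\langle v,u_k-u_i\rangle$ for all nodes $k$. Then $f^\top Lf=1$ and $y^\top(f\psi)=1$, where $f\psi$ is the entrywise product. Expanding edge by edge gives the standard ground state identity
$$(f\psi)^\top(L+\lambda I)(f\psi)=\sum_{k<l}w_{kl}\psi_k\psi_l(f_k-f_l)^2+\sum_k\mu_k\psi_kf_k^2 .$$
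The right side is at most $1+v^\top Hv$. By Cauchy–Schwarz,
$$v^\top(I-R_\lambda)v=y^\top G_\lambda y\ge(1+v^\top Hv)^{-1}.$$
This proves the first claim. It also gives $v^\top R_\lambda v\le v^\top Hv$, which proves the second.

**Step 2: splitting a pair.** Let $e=\{i,j\}$, $r=r_{ij}$ and $b=(u_i-u_j)/\sqrt r$. By continuity, there is a scale $\lambda$ with $G_\lambda(i,j)=\epsilon r$. Both $G_\lambda(i,i)$ and $G_\lambda(j,j)$ then lie in $[\epsilon r,2r]$, by the maximum principle and (12). Set
$$a=z_i^\lambda/\sqrt r+\tfrac12R_\lambda b,\qquad a'=-z_j^\lambda/\sqrt r+\tfrac12R_\lambda b .$$
Then $a+a'=b$, and
$$\langle a,a'\rangle=-\langle z_i^\lambda,z_j^\lambda\rangle/r+\tfrac12\langle(I-R_\lambda)b,R_\lambda b\rangle+\tfrac14|R_\lambda b|^2\ge-\epsilon .$$

Call a scale $\lambda$ *active* for $i$ if $|z_i^\lambda|^2\ge\epsilon^2G_\lambda(i,i)/50$. If the scale of the pair is inactive for $i$, then $|z_i^\lambda|\le\epsilon\sqrt r/5$. It cannot be inactive for both endpoints, because (13) with $\delta=\epsilon$ gives $|z_i^\lambda-z_j^\lambda|\ge\epsilon\sqrt r/2$. If it is active for only one endpoint, use the splitting $b+0$ instead.

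It now suffices to construct $\mathcal F_i$ as follows. Whenever the scale of a nonexceptional pair is active for $i$, one member of $\mathcal F_i$ must be within $2\epsilon$ of both $z_i^\lambda/\sqrt r$ and $R_\lambda b$.

**Step 3: one subspace per cell.** Fix $i$. Divide $(0,\infty)$ into intervals, called cells, across each of which $G_\lambda(i,i)$ is multiplied by $1-\epsilon^2/16$. Consider a cell with right endpoint $\lambda_1$, and a pair $\{i,j\}$ whose scale $\lambda$ lies in it.

The matrix $\Delta=G_\lambda-G_{\lambda_1}\succeq0$ has $\Delta_{ii}\le\epsilon^2r/8$ and $\Delta_{jj}\le2r$. Hence $|\Delta_{ij}|\le\epsilon r/2$, and
$$G_{\lambda_1}(i,j)\ge\epsilon r/2,\qquad|z_i^\lambda-z_i^{\lambda_1}|^2=(\Delta L\Delta)_{ii}\le\Delta_{ii}\le\epsilon^2r .$$

Let $P$ be the projection of Step 1 for $\lambda_1$ and $\delta=\epsilon/2$. It depends only on $i$ and the cell, and $Pb=b$. On the cell, $\operatorname{tr}(PR_\lambda P)$ is increasing and at most $2/\epsilon$. Choose $C_\epsilon$ points $\lambda'$ of the cell whose values approximate all its values within $\epsilon^2$. For a suitable such point,
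$$|(R_\lambda-R_{\lambda'})b|^2\le|b^\top(R_\lambda-R_{\lambda'})b|\le\epsilon^2 .$$

Also $\|R_{\lambda'}P\|_F^2\le2/\epsilon$, so at most $2\epsilon^{-3}$ singular values of $R_{\lambda'}P$ exceed $\epsilon$. Take the span of $z_i^{\lambda_1}$ and the corresponding left singular vectors, over all chosen $\lambda'$. It has dimension at most $C_\epsilon$, and it serves every pair whose scale lies in the cell.

**Step 4: counting cells.** Let $s_i$ be the least radius for which $\{k:r_{ik}\le s_i\}$ has at least $\nu$ nodes. Declare a pair exceptional if $r_{ij}<\max(s_i,s_j)$. There are at most $(\nu-1)p$ such pairs.

The scale of any other pair containing $i$ has $G_\lambda(i,i)\ge\epsilon s_i$. Only $C_\epsilon$ cells contain scales with $\epsilon s_i\le G_\lambda(i,i)<2s_i$.

If $G_\lambda(i,i)\ge2s_i$, then (12) gives $G_\lambda(i,k)\ge G_\lambda(i,i)/2$ for at least $\nu$ nodes $k$. Since $R_\lambda$ is stochastic,
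$$1/p\le R_\lambda(i,i)\le2/\nu.\tag{14}$$
Moreover $R_{2\lambda}-R_\lambda=\lambda LG_\lambda G_{2\lambda}\succeq\frac\lambda2LG_\lambda^2$. So every active scale satisfies
$$R_{2\lambda}(i,i)\ge(1+\epsilon^2/100)\,R_\lambda(i,i).$$

Consider a set of active scales that obey (14) and have successive ratios at least $2$. By the last display, it has at most $C_\epsilon\log(2p/\nu)$ elements. For a maximal such set, the intervals $[\lambda/2,2\lambda]$ cover all active scales obeying (14). On each interval $G_\lambda(i,i)$ varies by a factor of at most $4$, so the interval meets at most $C_\epsilon$ cells.

Let $\mathcal F_i$ consist of the subspaces of Step 3 for the cells counted in this step. ∎
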